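\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{alg}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\TTC}{\mathrm{TTC}}

\begin{document}

\title{When Do Incentives Force Top Trading Cycles?\\ House-Swapping with Identical Houses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study house-swapping markets in which houses may have identical copies, so that the strict core may be empty. We ask which allocations can be selected by an individually rational, efficient, and monotonic mechanism. Lotteries are allowed, and every deterministic group strategy-proof mechanism is monotonic. We show that each selected allocation is a competitive equilibrium with dividends in which identical houses have one price, and in which the owners of each house type belong to a self-sufficient coalition whose members can all afford it. If there are at most three house types, or if at most one type has copies, the allocations that can be selected are exactly the outcomes of top trading cycles with tie-breaking. The bound of three is sharp when lotteries are allowed: for every larger number of types, we construct a market and a random mechanism that satisfies the axioms and selects an allocation that no tie-breaking rule produces.
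\end{abstract}

\section{Introduction}

When all houses are distinct, the house-swapping problem of Shapley and Scarf (1974) leaves a designer no choice. The Top Trading Cycles algorithm (TTC) finds the only strict core allocation, which is also the only competitive allocation (Roth and Postlewaite, 1977). Ma (1994) shows that every individually rational, efficient, and strategy-proof mechanism must select it. Takamiya (2001) gives related characterizations by group strategy-proofness and Maskin monotonicity. S\"onmez (1999) extends the link between strategy-proofness and the strict core to a general model, but his theorem identifies the outcome only where the strict core is non-empty.

Sandholtz and Tai (2023) study markets with ``objective indifferences'', in which houses come in types and agents care only about the type. Here the strict core may be empty. A competitive equilibrium with one price for each type may also fail to exist (Fekete, Skutella, and Woeginger, 2003; Cechl\'arov\'a and Fleiner, 2010). Sandholtz and Tai (2026) show that TTC with fixed tie-breaking is nevertheless efficient and group strategy-proof, and they leave its characterization open. Klaus (2026) shows that neither Ma's theorem nor the characterization of Ehlers (2014) carries over, even with group strategy-proofness. The description of all efficient and group strategy-proof mechanisms by Pycia and \"Unver (2017) assumes distinct houses, so it does not apply either.

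We ask what the axioms imply about the \emph{allocation} selected at a given preference profile. Klaus's example does not settle this. Her mechanism is not TTC for any single tie-breaking rule, but each allocation it selects is a TTC outcome for some rule. Our incentive axiom is monotonicity, in the form given for lotteries by Basteck (2025). It is stronger than strategy-proofness, and it holds for all deterministic group strategy-proof mechanisms and their mixtures.

We show that individual rationality, efficiency, and monotonicity force a market structure at every profile. The selected allocation is a competitive equilibrium with dividends, in the spirit of Mas-Colell (1992), and each house type is traded entirely within a self-sufficient coalition of agents who can afford it. These coalitions take the place of the top trading segments of Sandholtz and Tai (2023). With at most three types, or with at most one type that has copies, we obtain an exact counterpart of Ma's theorem: the axioms permit the TTC outcomes and no others. We then show that this statement is false for every larger number of types. Our counterexample uses lotteries. We do not know whether a deterministic one exists.

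The proofs truncate preferences, as Ma does, but they compare all truncations of a set of agents at once by an alternating sum. One step moves a set of types to the bottom of agents' rankings, a device also used by Basteck (2025). The counterexample perturbs a uniform lottery over standard mechanisms, an idea used in another setting by Erdil (2014).

\section{Model}

There is a finite set $I$ of agents and a set $H$ of $m$ house types. Agent $i$ owns one house, of type $E(i)$, and every type has at least one owner. He has a strict ranking $\succ_i$ of $H$, and every ranking is possible. An \textbf{allocation} is a function $\mu:I\to H$ that assigns each type to as many agents as own it. Agent $i$ is a \textbf{stayer} at $\mu$ if $\mu(i)=E(i)$, and a \textbf{trader} otherwise. He \textbf{envies} the types in
\[
U_i=\{h\in H: h\succ_i\mu(i)\}.
\]
We write $U=(U_i)_{i\in I}$ for the list of envy sets.

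A coalition $S\subseteq I$ is \textbf{balanced} at $\mu$ if each type is received by as many members of $S$ as own it. A balanced coalition that contains all owners of a type also contains all of its recipients.

Fix $(I,H,E)$. A \textbf{mechanism} $\varphi$ gives each allocation $\mu$ a probability $\varphi(\succ)(\mu)$ at each profile $\succ$. It \textbf{selects} $\mu$ at $\succ$ if this probability is positive.

\begin{defn}
A mechanism is \textbf{admissible} if it has the following properties.
\begin{enumerate}
\item \emph{Individual rationality.} At a selected allocation, no agent envies his own type.
\item \emph{Efficiency.} No selected allocation is Pareto dominated by another allocation.
\item \emph{Monotonicity.} If every agent's envy set at $(\succ',\mu)$ is contained in his envy set at $(\succ,\mu)$, then $\varphi(\succ')(\mu)\geq\varphi(\succ)(\mu)$.
\end{enumerate}
\end{defn}

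Under monotonicity, the probability of $\mu$ depends only on the pair $(\mu,U)$, and $\mu$ remains selected when envy sets shrink.

A deterministic mechanism is \textbf{group strategy-proof} if no coalition can misreport so that all members weakly gain and one strictly gains. Such a mechanism is monotonic.\footnote{The argument is standard. Change one report at a time, shrinking the envy set of agent $i$. If his assignment changed, he could manipulate at one of the two profiles. If only the assignments of others changed, he could manipulate together with one of them.}

A \textbf{tie-breaking rule} $\tau$ gives each agent a strict order on $I$, which he uses to rank houses of the same type by their owners. He need not put himself first. The mechanism $\TTC_\tau$ runs TTC on the resulting strict preferences: each agent points to the owner of his favorite remaining house, a cycle trades and leaves, and so on. It is well known that the cycles do not depend on the order in which they are removed. Each $\TTC_\tau$ is individually rational. It is also efficient and group strategy-proof (Sandholtz and Tai, 2026, Theorems 1 and 2), so it is admissible. We call $\mu$ a \textbf{TTC allocation} at $\succ$ if $\mu=\TTC_\tau(\succ)$ for some $\tau$.

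\begin{defn}\label{def:eq}
An allocation $\mu$ is a \textbf{segment equilibrium} at $\succ$ if there are prices $p:H\to\mathbb R$ and budgets $b_i\geq p(E(i))$ such that:
\begin{enumerate}
\item each agent $i$ receives his favorite type among those with $p(h)\leq b_i$;
\item for each type $h$, some balanced coalition contains all owners of $h$ and contains only agents with $b_i\geq p(h)$.
\end{enumerate}
\end{defn}

The first condition describes an equilibrium with dividends $b_i-p(E(i))$. The second restricts who may receive them. A buyer of $h$ must be linked to its owners by a cycle of trades in which everyone could have bought $h$.

\section{Trade Graphs and Price Graphs}

We use two directed graphs on the vertex set $H$.

The \textbf{price graph} of $(\mu,U)$ has the arcs $(E(i),h)$ and $(\mu(i),h)$ for every agent $i$ and every $h\in U_i$. If it is acyclic, there is a function $p:H\to\mathbb R$ that strictly increases along every arc. We call such a function a \textbf{price order}.

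The \textbf{trade graph} of $\mu$ has one arc $E(i)\to\mu(i)$ for each agent $i$. Parallel arcs are allowed, and stayers are self-loops. A coalition is balanced exactly when its arcs enter and leave each type equally often. A \textbf{round} is a non-empty balanced coalition whose arcs form a connected graph. A \textbf{schedule} for $(\mu,U)$ is an ordered partition of $I$ into rounds with the following property: if an agent envies $h$, then all owners of $h$ are in rounds before his.

\begin{lem}\label{lem:schedule}
Let $U$ be the envy sets at $(\succ,\mu)$.
\begin{enumerate}[label=(\alph*)]
\item $\mu$ is a TTC allocation at $\succ$ if and only if $(\mu,U)$ has a schedule.
\item Let $G$ be the round of agent $i$ in a schedule, and let $h\notin U_i\cup\{\mu(i)\}$. Suppose that some owner of $h$ belongs to $G$, or envies a type owned by a member of $G$. Then for some $\tau$, the mechanism $\TTC_\tau$ selects $\mu$ under the envy sets $U$, but not after $h$ is added to $U_i$.
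\end{enumerate}
\end{lem}

\begin{proof}
(a) The cycles of a run of TTC form a schedule. Conversely, take an Euler tour of each round of a schedule. The successor of $i$ on the tour owns a house of type $\mu(i)$. Let $\tau$ put each agent's successor first. Once the earlier rounds have left, every member of a round points to his successor. So the tours are the cycles of $\TTC_\tau(\succ)$.

(b) Use the same $\tau$, and remove cycles that avoid $i$ for as long as possible. This process does not depend on the report of $i$, and it removes only rounds other than $G$. An agent who envies a type owned in $G$ also remains, since he does not yet point to his assignment. So a house of type $h$ remains. The next cycle contains $i$, whatever he reports. If he ranks $h$ above $\mu(i)$, he therefore does not receive $\mu(i)$.
\end{proof}

\section{Results}

We first give an algorithm that takes a profile $\succ$ and an allocation $\mu$, and looks for the prices of Definition \ref{def:eq}. It removes types from the most expensive to the cheapest.

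\begin{alg}\label{alg:price}
Pricing by Segments. Let $R_1=H$.
\begin{description}[font=\normalfont]
\item[Step $d$.] Look for a type $h_d\in R_d$ and a balanced coalition $S_d$, such that $S_d$ contains all owners of $h_d$ and no member of $S_d$ envies a type in $R_d$.
\begin{enumerate}[label=(\alph*)]
\item If there is no such pair, stop. The algorithm fails.
\item Otherwise pick any such pair. Set $p(h_d)=m-d+1$ and $R_{d+1}=R_d\setminus\{h_d\}$.
\item If $d<m$, go to Step $d+1$. If $d=m$, set $b_i=\max\{p(h_k):i\in S_k\}$ for every $i$. The algorithm succeeds.
\end{enumerate}
\end{description}
\end{alg}

\begin{rem}
For a given $h_d$, finding $S_d$ is an integer circulation problem in the trade graph, with some arcs required and some forbidden. So the algorithm runs in polynomial time.
\end{rem}

\begin{rem}\label{rem:order}
Suppose the algorithm succeeds. All owners and recipients of $h_d$ are in $S_d$. Hence every type that an agent envies is removed before his endowment and before his assignment.
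\end{rem}

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item In any market, suppose an admissible mechanism selects $\mu$ at $\succ$. Then Algorithm \ref{alg:price} succeeds, and its prices and budgets make $\mu$ a segment equilibrium.
\item Suppose that $m\leq3$, or that at most one type has more than one owner. Then $\mu$ is selected at $\succ$ by some admissible mechanism if and only if it is a TTC allocation at $\succ$.
\item For every $m\geq4$, there is a market with $m$ types and an admissible random mechanism that, at some profile, selects an allocation that is not a TTC allocation.
\end{enumerate}
\end{thm}

In particular, Claims 1 and 2 apply to every deterministic mechanism that is individually rational, efficient, and group strategy-proof.

A segment equilibrium is in the weak core. Indeed, the member of a coalition with the most expensive endowment can afford all of its houses, so he cannot strictly gain. The next example shows that the theorem excludes more than the weak core does.

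\begin{example}
There are three types $x,y,z$ and five agents. Rankings are listed down to the endowment.
\[
\begin{array}{c|ccccc}
\text{agent} & 1 & 2 & 3 & 4 & 5\\ \hline
E & x & y & y & z & z\\
\text{ranking} & y,x & x,z,y & x,z,y & x,z & y,z\\
\mu & y & z & z & x & y
\end{array}
\]
The strict core is empty, because at least one of agents 2 and 3 does not receive $x$ and can block with agent 1. The allocation $\mu$ is efficient and in the weak core, and all five agents strictly gain from it. It also meets the first condition of Definition \ref{def:eq}, if $x$ is the expensive type and agent 4 receives a dividend.

However, agents 2 and 3 envy $x$, and the arcs of agents 1, 4, and 5 contain no cycle. So Algorithm \ref{alg:price} fails at Step 1, and no admissible mechanism selects $\mu$. By Claim 2, only two allocations can be selected. In both, agent 1 swaps with one of agents 2 and 3, the other swaps with agent 5, and agent 4 stays.
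\end{example}

\subsection{Proof of Theorem \ref{thm:main}}

Fix an admissible mechanism $\varphi$. With copies, an agent who truncates his ranking can change who wins a tie elsewhere in the market, so we cannot follow truncations one at a time. The first lemma shows that, in any set of traders, some non-empty subset can truncate without any agent in the set obtaining a type he envied. We apply it twice, first to obtain prices and then to obtain the coalitions.

\begin{lem}\label{lem:trunc}
Let $\mu$ be selected at $\succ$, with envy sets $U$. Let $K$ be a non-empty set of traders, each of whom ranks $E(i)$ immediately below $\mu(i)$. For $L\subseteq K$, let $\succ^L$ be the profile in which each $i\in L$ exchanges these two types in his ranking. Then there are a non-empty $L\subseteq K$ and an allocation $\nu$ selected at $\succ^L$ such that
\[
\nu(i)\in\{\mu(i),E(i)\}\ \text{ for all }i\in K,\qquad \nu(i)=E(i)\ \text{ for all }i\in L.
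\]
In particular, each $i\in K$ still envies all of $U_i$ at $(\succ^L,\nu)$.
\end{lem}

\begin{proof}
Probabilities sum to one at each profile and $K\neq\emptyset$, so
\[
\sum_{\nu}\ \sum_{L\subseteq K}(-1)^{|L|}\,\varphi(\succ^L)(\nu)=0.
\]
Suppose $\nu(i)\in U_i$ for some $i\in K$. Then the envy sets at $(\succ^L,\nu)$ do not depend on whether $i\in L$, so the inner sum for $\nu$ vanishes. The terms of the remaining allocations therefore sum to zero. They include the positive term with $\nu=\mu$ and $L=\emptyset$. So they include a negative term, in which $|L|$ is odd and $\nu$ is selected at $\succ^L$. For this term $\nu(i)\notin U_i$ for all $i\in K$, and individual rationality gives the conclusion.
\end{proof}

\begin{lem}\label{lem:price}
The price graph of every selected allocation is acyclic.
\end{lem}

\begin{proof}
Let $\ell(\succ)=\sum_i|\{h:h\succ_iE(i)\}|$. Suppose the lemma fails, and choose a counterexample $(\succ,\mu)$ with $\ell(\succ)$ as small as possible. Let $c_1,\dots,c_k,c_{k+1}=c_1$ be a shortest cycle of its price graph. For each $j$, choose an agent $i_j$ with $c_j\in\{E(i_j),\mu(i_j)\}$ and $c_{j+1}\in U_{i_j}$. These agents are distinct, since $i_j=i_{j'}$ would give an arc $(c_j,c_{j'+1})$ and a shorter cycle.

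We may assume that each $i_j$ ranks $c_{j+1}$ first and $\mu(i_j)$ second, that every other agent $i$ ranks $\mu(i)$ first, and that every trader ranks $E(i)$ immediately below $\mu(i)$. This change shrinks the envy sets, keeps the cycle, and does not increase $\ell$.

Let $K=\{i_j:c_j\neq\mu(i_j)\}$. Each $i_j\in K$ is a trader with $E(i_j)=c_j$. If $K$ were empty, giving $c_{j+1}$ to each $i_j$ would be a Pareto improvement. So Lemma \ref{lem:trunc} applies and yields $L$ and $\nu$. Since $\ell(\succ^L)<\ell(\succ)$, there is a price order $p$ for $(\succ^L,\nu)$. Define
\[
X=\Big\{h\in H:\ p(h)>\max_{i\in K}p(E(i))\Big\}.
\]
Let $\rho(i)=\mu(i)$ for $i\in K$, and let $\rho(i)$ be the favorite type of $i$ for $i\notin K$.

If $\nu(i)\in X$, then $\rho(i)\in X$. For $i\in K$, this holds because $E(i)\notin X$. For $i\notin K$, it holds because $i$ either receives or envies $\rho(i)$ at $\nu$. Thus
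\begin{equation}\label{eq:count}
|\rho^{-1}(X)|\geq|\nu^{-1}(X)|=|\mu^{-1}(X)|.
\end{equation}
On the other hand, $\rho$ differs from $\mu$ only for the agents $i_j\notin K$, whom it moves from $c_j$ to $c_{j+1}$. The differences $\mathbf 1_X(c_{j+1})-\mathbf 1_X(c_j)$ sum to zero around the cycle, and $c_j\notin X$ when $i_j\in K$. So
\[
|\rho^{-1}(X)|-|\mu^{-1}(X)|=-\sum_{j:\,i_j\in K}\mathbf 1_X(c_{j+1}).
\]
Take the agent $i_j\in K$ with the most expensive endowment. He still envies $c_{j+1}$ at $\nu$, so $c_{j+1}\in X$. The right side is therefore negative, which contradicts \eqref{eq:count}.
\end{proof}

\begin{lem}\label{lem:segment}
Let $\mu$ be selected at $\succ$, and let $T\subseteq H$ be non-empty. Then for some $h\in T$, there is a balanced coalition that contains all owners of $h$ and no agent who envies a type in $T$.
\end{lem}

\begin{proof}
Suppose not. Among all counterexamples $(\succ,\mu,T)$, choose one that minimizes the number of traders, then $|T|$, and then $\sum_i|U_i|$. Call $i$ \emph{envious} if $U_i\neq\emptyset$ and \emph{content} otherwise. In this proof, these words and the words ``stayer'' and ``trader'' refer to $\mu$ unless we say otherwise.

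\medskip\noindent\emph{Step 1: consequences of minimality.}
\begin{enumerate}[label=(\roman*)]
\item Each envious agent envies exactly one type, and it lies in $T$. Otherwise we could shrink his envy set without changing who envies a type in $T$.
\item Each type in $T$ is envied. Some type is envied, since otherwise the coalition $I$ would do. Discarding the unenvied types from $T$ then leaves a counterexample.
\item If $j$ is an envious stayer, then $E(j)\in T$ and no other owner of $E(j)$ is envious. Otherwise, empty the envy set of $j$. By minimality, the lemma then holds with some type $h$ and coalition $S$, and necessarily $h\neq E(j)$. But then $h$ and $S\setminus\{j\}$ work for the original envy sets.
\end{enumerate}
Let $Y\subseteq T$ be the set of types owned by envious stayers, and let $K$ be the set of envious traders. By (iii), $E(i)\notin Y$ for all $i\in K$. Lemma \ref{lem:price} gives a price order $\pi$ for $(\succ,\mu)$. The envious agent with the lowest $\pi(E(i))$ is not a stayer, since by (ii) and (iii) his type would be envied by an agent with a cheaper endowment. So $K\neq\emptyset$.

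We now rearrange the rankings without changing any envy set. Each $i\in K$ ranks $E(i)$ immediately below $\mu(i)$. Each content trader ranks $\mu(i)$ first, then all other types outside $Y$, and then the rest. Apply Lemma \ref{lem:trunc} to obtain $L$ and $\nu$, and let $p$ be a price order for $(\succ^L,\nu)$.

\medskip\noindent\emph{Step 2: every stayer also stays at $\nu$.}
By individual rationality, a stayer who moves at $\nu$ is envious and receives the type he envied. Suppose there are such agents, and let $e\in Y$ be the $\pi$-cheapest of their endowments. A recipient of $e$ has left it, so some agent $k$ has $\nu(k)=e\neq\mu(k)$. Agent $k$ is not a stayer, since he would have envied $e$ and so $\pi(E(k))<\pi(e)$. He is not in $K$, since no member of $K$ owns $e$. So he is a content trader, and at $\nu$ he envies every type outside $Y$. Hence
\begin{equation}\label{eq:bottom}
p(h)>p(e)\quad\text{for all }h\notin Y.
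\end{equation}

Let $e'$ be a $\pi$-cheapest type among those with $p(e')\leq p(e)$. Then $\pi(e')\leq\pi(e)$, and $e'\in Y$ by \eqref{eq:bottom}. By (ii), some agent $i$ envies $e'$ at $\mu$, so $\pi(E(i))<\pi(e')$. Either $i\in K$, or $i$ is a stayer who does not move, by the choice of $e$. In both cases he still envies $e'$ at $\nu$. So $p(E(i))<p(e')\leq p(e)$, which contradicts the choice of $e'$.

\medskip\noindent\emph{Step 3: a coalition for $\nu$ is also a coalition for $\mu$.}
By Step 2, and since $L\neq\emptyset$, fewer agents trade at $\nu$ than at $\mu$. So the lemma holds for $(\succ^L,\nu)$ and every non-empty set of types, and Algorithm \ref{alg:price} succeeds on $(\succ^L,\nu)$. Let $h_d$ be the first type of $T$ that it removes. Then $T\subseteq R_d$.

We claim that each of $h_1,\dots,h_{d-1}$ has the same recipients at $\mu$ and at $\nu$. If not, let $h_a$ be the first that does not, and take an agent $k$ with $\nu(k)=h_a\neq\mu(k)$. By Step 2, $k$ is a trader. If $k\in K$, then at $\nu$ he envies a type in $T$. By Remark \ref{rem:order} this type precedes $h_a$, contrary to the choice of $d$. If $k$ is content, then at $\nu$ he envies $\mu(k)$. So $\mu(k)$ precedes $h_a$ and has lost a recipient, contrary to the choice of $a$. This proves the claim.

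Every envious agent still envies a type in $T$ at $\nu$, so all members of $S_d$ are content. If some $i\in S_d$ had $\nu(i)\neq\mu(i)$, he would envy $\mu(i)$ at $\nu$. Then $\mu(i)\in\{h_1,\dots,h_{d-1}\}$, which the claim rules out. So $\mu$ and $\nu$ agree on $S_d$. Thus $S_d$ is balanced at $\mu$, contains all owners of $h_d\in T$, and has no envious member. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Claim 1.]
Lemma \ref{lem:segment} with $T=R_d$ shows that no step of the algorithm fails. Fix an agent $i$, and let $d$ be the first step with $i\in S_d$. He can afford exactly the types in $R_d$, and he envies none of them. He belongs to the coalitions chosen for $E(i)$ and for $\mu(i)$, so both types lie in $R_d$. This gives $b_i\geq p(E(i))$ and the first condition of Definition \ref{def:eq}. The coalitions $S_1,\dots,S_m$ give the second.
\end{proof}

\begin{proof}[Proof of Claim 2.]
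Every TTC allocation is selected by an admissible mechanism $\TTC_\tau$. Conversely, let $\mu$ be selected and run Algorithm \ref{alg:price}. Nobody envies $h_m$, so we may take $S_m=I$.

Suppose the coalitions can be chosen so that $S_1\subseteq\dots\subseteq S_m$, and put $S_0=\emptyset$. Then $S_d\setminus S_{d-1}$ is balanced. Its members envy only types among $h_1,\dots,h_{d-1}$, whose owners are in $S_{d-1}$. Splitting each difference into its connected components gives a schedule, so $\mu$ is a TTC allocation by Lemma \ref{lem:schedule}. It remains to nest the coalitions.

For $m\leq2$ there is nothing to do. For $m=3$, let $J$ be the set of stayers who own $h_3$. An agent outside $J$ owns or receives $h_1$ or $h_2$. He therefore lies in $S_1\cup S_2$ and envies no type in $R_2$. So $S_1\setminus J$, $I\setminus J$, and $I$ are valid choices at the three steps, and they are nested.

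Now suppose that all types except possibly one have a single owner. The trade graph is then a union of arc-disjoint cycles that meet only at the exceptional type. The balanced coalitions are exactly the unions of these cycles. So we may replace each $S_d$ by $S_1\cup\dots\cup S_d$.
\end{proof}

\begin{proof}[Proof of Claim 3.]
We first take $H=\{1,2,3,4\}$. We start from TTC with uniformly random tie-breaking and make two small transfers of probability. The first creates the allocation we want. The second repairs the one violation of monotonicity that the first could cause.

\medskip\noindent\emph{Step 1: the market.}
Agents $r$ and $w$ own type 4, agent $v$ owns type 2, and agent $u$ owns type 3. There are fifteen other agents, each of whom has a \emph{target}. We write $e\to h$ for an owner of $e$ with target $h$. Two of them, $w'$ and $w''$, are $4\to3$. The other thirteen are \emph{ordinary}:
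\[
\text{two }1\to3,\qquad\text{one }4\to1,\qquad\text{four }3\to4,\qquad\text{three }2\to3,\qquad\text{three }3\to2.
\]
When all fifteen receive their targets, exactly one house of each type is left. Let $y$ be one of the agents $3\to2$, and let $g$ be one of the agents $3\to4$.

\medskip\noindent\emph{Step 2: the mechanism.}
Let $M$ be the number of tie-breaking rules, and let $\varepsilon=1/(2M)$. Let $F(\mu,U)$ be the fraction of rules $\tau$ for which $\TTC_\tau$ selects $\mu$ under the envy sets $U$. We modify the mechanism $F$ as follows.

\emph{Transfer I} applies when every ordinary agent ranks his target first, $v$ ranks 1 first, $u$ prefers 2 to both 3 and 4, and $w,w',w''$ prefer 3 to 4. Give the fifteen agents their targets. Take probability $\varepsilon$ from the allocation in which $r,v,u,w$ receive $4,1,2,3$. Add it to the allocation in which $r,v,u,w$, in this order, choose their favorites among the four houses left.

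\emph{Transfer II} applies when every ordinary agent other than $y$ and $g$ ranks his target first, $r$ ranks 1 first, each of $v,w,y$ prefers 2 to both 3 and 4, $2\succ_u4\succ_u3$, $g$ prefers 4 to 3, and $w',w''$ prefer 3 to 4. Give $r,v,u$ the types $1,2,4$, and give their targets to all of the fifteen except $y$ and $g$. One house of each of the types $2,3,4$ is left. Take probability $\varepsilon$ from the allocation in which these are chosen in the order $y,w,g$. Add it to the allocation in which they are chosen in the order $w,y,g$.

The change in the probability of an allocation depends only on its envy sets. The following tables list all cases.
\[
\begin{array}{cc|llll}
\text{I} & & r & v & u & w\\
 & N_i & \emptyset & \emptyset & \{1\} & \{1,2\}\\ \hline
\alpha_0 & - & 4^{*} & 1 & 2 & 3\\
\alpha_1 & + & 3 & 1 & 2 & 4^{(3)}\\
\alpha_2 & + & 2 & 1 & 3^{(2)} & 4^{(3)}\\
\alpha_3 & + & 2 & 1 & 4^{(2)} & 3\\
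\alpha_4 & + & 1 & 4^{(1)} & 2 & 3\\
\alpha_5 & + & 1 & 3^{(1)} & 2 & 4^{(3)}\\
\alpha_6 & + & 1 & 2^{(1)} & 3^{(2)} & 4^{(3)}\\
\alpha_7 & + & 1 & 2^{(1)} & 4^{(2)} & 3
\end{array}
\]
\[
\begin{array}{cc|llllll}
\text{II} & & r & v & u & w & y & g\\
 & N_i & \emptyset & \{1\} & \{1\} & \{1\} & \{1\} & \{1,2\}\\ \hline
\beta_1 & - & 1 & 2 & 4^{(2)} & 3^{(2)} & 2 & 4\\
\beta_2 & - & 1 & 2 & 4^{(2)} & 4^{(2)} & 2 & 3^{(4)}\\
\beta_3 & + & 1 & 2 & 4^{(2)} & 2 & 3^{(2)} & 4\\
\beta_4 & + & 1 & 2 & 4^{(2)} & 2 & 4^{(2)} & 3^{(4)}
\end{array}
\]
An entry $k$ means that $\mu(i)=k$ and $U_i\subseteq N_i$. An entry $k^{(h)}$ means that $\mu(i)=k$ and $h\in U_i\subseteq N_i\cup\{h\}$. The entry $4^*$ means that $\mu(r)=4$ and $U_r\neq\emptyset$. An agent who is not shown receives his target and has $U_i\subseteq N_i$, where $N_i=\{1,2\}$ for $w'$ and $w''$, and $N_i=\emptyset$ for ordinary agents.

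Let $D_{\mathrm I}(\mu,U)$ be $+1$ or $-1$ if $(\mu,U)$ matches a row of Table I with that sign, and $0$ otherwise. Define $D_{\mathrm{II}}$ in the same way. The modified mechanism is
\[
\psi=F+\varepsilon(D_{\mathrm I}+D_{\mathrm{II}}).
\]
Its probabilities sum to one at each profile. In no row does an agent envy his own type. In Table I, each agent envies only types that precede his assignment in the order $1,2,3,4$. In Table II the same holds for the order $1,2,4,3$. So every row is individually rational and efficient. It remains to show that $\psi$ is non-negative and monotonic.

\medskip\noindent\emph{Step 3: schedules.}
Consider a pair $(\mu,U)$ that matches a negative row, or that matches a positive row from which one superscript has been erased. Call $w'$, $w''$, and the agents shown in that table \emph{named}. Place a named agent $i$ in round $|N_i|+1$, or in round $|N_i|+2$ if his entry still has a superscript. There are two exceptions: $r$ goes to round 4 in $\alpha_0$, and to round 2 in $\alpha_3$.

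Named arcs that meet type 1 now lie in round 1, and those that meet type 2 lie in rounds 1 and 2. Round 4 is a single stayer or is empty, in which case we omit it. We also need the following condition, in which self-loops are ignored:
\begin{equation}\label{eq:four}
\text{in each round, at least as many named arcs leave type 4 as enter it.}
\end{equation}
In round 3, the agents $w'$ and $w''$ leave type 4, and at most two agents enter it. In rounds 1 and 2, only the agent whose superscript was erased can enter it. This happens for $v$ in $\alpha_4$ and for $u$ in $\alpha_3$, where $r$ leaves in the same round. It happens for $u$ in $\beta_3$ and for $u$ or $y$ in $\beta_4$, where $w$ leaves in the same round. The only other case is $u$ in $\alpha_7$, which we call the \emph{critical case}.

In Table I, if $w$ receives 3 and does not envy 2, we are free to move him to round 2. This preserves \eqref{eq:four}, and it makes \eqref{eq:four} hold in the critical case.

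Given \eqref{eq:four}, we place the unnamed agents as follows.
\begin{itemize}
\item The agents $1\to3$ and $4\to1$ go to round 1.
\item The agents $3\to4$ are distributed so as to balance type 4 in each round. At least one goes to round 1, because of the agent $4\to1$.
\item Rounds 1 and 2 each get one agent $2\to3$ and one agent $3\to2$. If a named trader enters type 2, the last agent $2\to3$ joins his round. If a named trader leaves type 2, the last agent $3\to2$ joins his round. If neither happens, both go to round 1.
\end{itemize}
The last rule balances type 2. Indeed, in Table I either one named trader enters type 2 and one leaves it, or none does either. In Table II one enters, none leaves, and only two agents $3\to2$ are unnamed.

Types 1, 2, and 4 are now balanced in every round, hence so is type 3. Each round is connected. Round 1 contains owners of all four types, round 2 of types 2 and 3, and round 3 of types 3 and 4. All owners of type 1 are in round 1, and all owners of type 2 are in rounds 1 and 2. Members of rounds 1, 2, and 3 have envy sets contained in $\emptyset$, $\{1\}$, and $\{1,2\}$ respectively, and an agent in round 4 comes after everyone else. So this is a schedule. Round 1 contains an unnamed agent of each kind, so we may put any given unnamed agent there.

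In particular, $F\geq1/M=2\varepsilon$ on the negative rows. Hence $\psi\geq0$.

\medskip\noindent\emph{Step 4: monotonicity.}
Let $U^+$ be obtained from $U$ by adding one type $h$ to $U_i$. It suffices to show that $\psi(\mu,U^+)\leq\psi(\mu,U)$. Each $\TTC_\tau$ is monotonic, so $F$ does not rise. Each of $D_{\mathrm I}$ and $D_{\mathrm{II}}$ rises by at most 1, since no allocation appears twice in one table. If Lemma \ref{lem:schedule}(b) applies to $i$ and $h$, then $F$ falls by at least $2\varepsilon$ and we are done. There are two ways in which $D_{\mathrm I}$ or $D_{\mathrm{II}}$ can rise.

\emph{Case A: $(\mu,U)$ matches a negative row and $(\mu,U^+)$ does not.} Use the schedule of Step 3, with $i$ in round 1 if he is unnamed. Agent $i$ is not in round 4, since the row allows such an agent any additional envy. If he is in round 1, his round contains an owner of $h$. If he is in round 3, then $h\in\{3,4\}$, and the same is true. If he is in round 2, then $h\neq1$, and only $h=4$ needs an argument. Agent $w$ owns type 4. Either he envies type 2, which is owned in round 2, or the row is $\alpha_0$ and we can move him to round 2. In all cases Lemma \ref{lem:schedule}(b) applies.

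\emph{Case B: $(\mu,U^+)$ matches a positive row and $(\mu,U)$ does not.} Then the entry of $i$ has the superscript $(h)$, and $(\mu,U)$ matches the row with this superscript erased. Step 3 puts $i$ in round 1 if $h=1$, in round 2 if $h=2$, and in round 3 otherwise. His round contains an owner of $h$. So Lemma \ref{lem:schedule}(b) applies, unless we are in the critical case and $w$ envies type 2. In that event $(\mu,U^+)$ matches both $\alpha_7$ and $\beta_1$, while $(\mu,U)$ matches no row. So $D_{\mathrm I}+D_{\mathrm{II}}=0$ at both pairs.

Thus $\psi$ is admissible.

\medskip\noindent\emph{Step 5: an allocation without a schedule.}
Take a profile at which the allocation of row $\alpha_4$ has $U_v=\{1\}$, $U_w=U_{w'}=U_{w''}=\{2\}$, and no other envy. The mechanism $\psi$ selects this allocation with probability at least $\varepsilon$. Suppose it has a schedule. Agent $v$ enters type 4, so his round contains an agent who leaves type 4. If that agent receives type 1, the round contains an owner of type 1, which $v$ envies. Otherwise he is $w$, $w'$, or $w''$, and he envies type 2, which $v$ owns. Both are impossible in a schedule. By Lemma \ref{lem:schedule}(a), this is not a TTC allocation.

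\medskip\noindent\emph{Step 6: more than four types.}
For $m>4$, add agents $a_1,\dots,a_m$, where $a_k$ owns type $k$ and has target $k+1$, and $a_m$ has target 1. If all new agents rank their targets first, give them their targets and apply $\psi$ to the old agents' rankings of $\{1,2,3,4\}$. Otherwise run $\TTC_\tau$, for a fixed $\tau$ in which everyone puts the new agents ahead of the old ones. This mechanism is individually rational and efficient.

The first cycle of $\TTC_\tau$ consists of new agents who receive their favorite types. So $\TTC_\tau$ gives all new agents their targets only if they all rank them first. Since $\TTC_\tau$ is monotonic, shrinking the envy sets at a selected allocation cannot move us from the second case to the first. It clearly cannot move us from the first to the second. So the mechanism is monotonic.

Finally, consider the allocation of Step 5, with the new agents receiving their targets and ranking them first. The only new agent who leaves type 4 is $a_4$. A round that contains him also contains $a_5,\dots,a_m$, and hence an owner of type 1. So again there is no schedule.
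\end{proof}

\section{Conclusion}

We have studied what individual rationality, efficiency, and monotonicity require of a house-swapping mechanism when houses have identical copies. Even where the strict core is empty, they require a segment equilibrium: identical houses have one price, and each type is traded within a balanced coalition whose members can afford it. When these coalitions can be nested, the allocation is a TTC allocation. This is always possible with at most three types, or with at most one type that has copies. With four or more types it can fail, and a random mechanism can select such an allocation without violating any of the axioms. Whether a deterministic group strategy-proof mechanism can do so remains open.

\section*{References}
\begin{description}[font=\normalfont,itemsep=1pt]
\item Basteck, C. (2025). An axiomatization of the random priority rule. arXiv:2506.17997.
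\item Cechl\'arov\'a, K., and Fleiner, T. (2010). Housing markets through graphs. \emph{Algorithmica}, 58, 19--33.
\item Ehlers, L. (2014). Top trading with fixed tie-breaking in markets with indivisible goods. \emph{Journal of Economic Theory}, 151, 64--87.
\item Erdil, A. (2014). Strategy-proof stochastic assignment. \emph{Journal of Economic Theory}, 151, 146--162.
\item Fekete, S. P., Skutella, M., and Woeginger, G. J. (2003). The complexity of economic equilibria for house allocation markets. \emph{Information Processing Letters}, 88, 219--223.
\item Klaus, B. (2026). On the difficulty of characterizing top trading cycles with identical houses. arXiv:2611.03251.
\item Ma, J. (1994). Strategy-proofness and the strict core in a market with indivisibilities. \emph{International Journal of Game Theory}, 23, 75--83.
\item Mas-Colell, A. (1992). Equilibrium theory with possibly satiated preferences. In M. Majumdar (Ed.), \emph{Equilibrium and Dynamics: Essays in Honour of David Gale}. Macmillan.
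\item Pycia, M., and \"Unver, M. U. (2017). Incentive compatible allocation and exchange of discrete resources. \emph{Theoretical Economics}, 12, 287--329.
\item Roth, A. E., and Postlewaite, A. (1977). Weak versus strong domination in a market with indivisible goods. \emph{Journal of Mathematical Economics}, 4, 131--137.
\item Sandholtz, W., and Tai, A. (2023). House-swapping with objective indifferences. arXiv:2306.09529.
\item Sandholtz, W., and Tai, A. (2026). Shapley--Scarf markets with objective indifferences. arXiv:2503.18144, version of January 2026.
\item Shapley, L., and Scarf, H. (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1, 23--37.
\item S\"onmez, T. (1999). Strategy-proofness and essentially single-valued cores. \emph{Econometrica}, 67, 677--689.
\item Takamiya, K. (2001). Coalition strategy-proofness and monotonicity in Shapley--Scarf housing markets. \emph{Mathematical Social Sciences}, 41, 201--213.
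\end{description}

\end{document}
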